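# An exchange proof of the uniqueness criterion for minimal 1-norm reducing Markov bases

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

We consider discrete models whose sufficient statistic determines the sample size. For these models Takemura and Aoki proved that there is exactly one minimal 1-norm reducing Markov basis, up to signs, if and only if the 1-norm irreducible moves form a 1-norm reducing Markov basis. They also proved the analogue for strong reduction. Their argument goes through the Graver basis. We prove both statements at once from the definitions and the triangle inequality, by exchanging a reducible move for its sums with the elements of the given basis.

## 1 Introduction

A Markov basis is a finite set of moves connecting every fiber of a discrete model (Diaconis and Sturmfels (1998)). One way to establish connectivity, used in Aoki and Takemura (2003), is to show that any two states of a fiber can be brought closer in the 1-norm. Takemura and Aoki (2005), cited below as TA, studied this property for models whose sufficient statistic determines the sample size. Their main results, Propositions 6 and 7, characterize when a minimal 1-norm reducing, or strongly 1-norm reducing, Markov basis is unique. We follow the numbering of their technical report.

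The substantial step in these results is to construct a *finite* reducing set which omits a given reducible move. TA add the whole Graver basis and delete the move. To verify the resulting set, they show that reduction can be tested on primitive moves, and that a reducible move can be reduced by a primitive one.

Clarke and Kosta (2024) extended the test on primitive moves to inhomogeneous models and studied the moves common to all reducing bases. Descriptions of such moves in terms of fibers appear in Proposition 4.4 of Aoki, Takemura and Yoshida (2008) and Theorem 2.9 of Clarke, Kosta and Milner (2026). We know of no earlier proof of the uniqueness criterion which avoids the Graver basis.

In this paper we build the new basis from the old one. Suppose that the unwanted move brings us closer to a target without reaching it. Then any Markov basis offers a further step which does not increase the distance, and the two steps together replace the unwanted move. Only finitely many sums of two steps occur, so the new set is automatically finite.

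Section 2 contains the definitions. In Sections 3.1 and 3.2 we prove the uniqueness criterion. Section 3.3, which is not used in that proof, gives a short derivation of the results of TA on the Graver basis, including the existence of reducing bases. Section 4 contains an example and a comparison of the proofs.

## 2 Preliminaries on moves and distance reduction

This section recalls the framework of TA.

### 2.1 Notations

Let $\mathcal I$ be a finite set of cells and let $A$ be a non-negative integer matrix with columns indexed by $\mathcal I$. The *fibers* are the sets
$$\mathcal F_t=\{x\in\mathbb N^{|\mathcal I|}\mid Ax=t\},$$
and a *move* is an integer vector $z$ with $Az=0$. We write $|z|=\sum_i|z_i|$, $z^+=\max(z,0)$ and $z^-=\max(-z,0)$. Maxima, minima and inequalities of vectors are taken cell by cell. For a non-zero move $z$, the vectors $z^+$ and $z^-$ are distinct elements of one fiber.

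As in TA, the row space of $A$ is assumed to contain $(1,\dots,1)$. Hence all elements of a fiber have the same 1-norm.

Signs of moves play no role in a basis. We therefore take all sets of moves to be closed under $z\mapsto-z$ and not to contain $0$, so that equality up to signs becomes ordinary equality. A finite set of moves $\mathcal B$ is a *Markov basis* if any two elements of any fiber are joined by a path in that fiber with steps in $\mathcal B$.

### 2.2 Reducing bases and irreducible moves

Let $x\ne y$ lie in one fiber. We say that a move $w$ *leads $x$ toward $y$* if
$$x+w\ge0\qquad\text{and}\qquad|x+w-y|<|x-y|. \tag{1}$$
A set of moves *reduces* the pair $\{x,y\}$ if it contains a move leading $x$ toward $y$ or a move leading $y$ toward $x$. It *strongly reduces* the pair if it contains a move of each kind. It is *(strongly) 1-norm reducing* if it (strongly) reduces every pair of distinct elements of every fiber. A statement containing "(strongly)" is to be read twice, once with the word throughout and once without it.

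The following is Proposition 1 of TA for the 1-norm.

**Proposition 1** *A finite 1-norm reducing set of moves is a Markov basis.*

**Proof.** Given $x\neq y$ in a fiber, one step from $x$ or from $y$ gives a closer pair in that fiber. By induction on $|x-y|$, this closer pair is joined by a path. Q.E.D.

A (strongly) 1-norm reducing Markov basis is *minimal* if no proper subset is also such a basis. Being finite, each such basis contains a minimal one.

A non-zero move $z$ is *(strongly) 1-norm reducible* if the pair $\{z^+,z^-\}$ is (strongly) reduced by a set of moves $\mathcal W$ not containing $\pm z$. We keep in $\mathcal W$ only the one or two moves needed for this, together with their negatives, and call $\mathcal W$ a *witness* for $z$. If there is no witness, $z$ is *(strongly) 1-norm irreducible*. Thus, as in TA, "strongly irreducible" means "not strongly reducible".

## 3 Minimal 1-norm reducing Markov bases

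We first show how to replace one step by two. From this we deduce the uniqueness criterion. The Graver basis is treated last.

### 3.1 Distance reduction by a sum of two moves

**Lemma 1** *Let $\mathcal B$ be a Markov basis. Suppose that a move $z$ leads $x$ toward $y$ and that $x+z\ne y$. Then there is $w\in\mathcal B$ such that $z+w$ leads $x$ toward $y$ and $z+w\ne\pm z$.*

**Proof.** Put $v=x+z-y$, a non-zero move. Let $w\in\mathcal B$ be the first step of a path from $v^+$ to $v^-$. Then $v^++w$ lies in the fiber of $v^+$. Since $x+z\ge0$ and $x+z\ge v$, we have $x+z+w\ge v^++w\ge0$. Moreover,
$$|x+z+w-y|\le|v^++w|+|v^-|=|v^+|+|v^-|=|v|<|x-y|. \tag{2}$$
So $z+w$ leads $x$ toward $y$. It differs from $z$ because $w\ne0$. It differs from $-z$ because
$$|x-z-y|\ge2|x-y|-|x+z-y|>|x-y|.$$
Q.E.D.

### 3.2 Uniqueness of minimal bases

Write $\mathcal B+z=\{w+z\mid w\in\mathcal B\}$, and define $\mathcal B-z$ similarly.

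**Proposition 2** *Let $\mathcal B$ be a (strongly) 1-norm reducing Markov basis, and let $z\in\mathcal B$ be (strongly) 1-norm reducible with witness $\mathcal W$. Then*
$$\mathcal B'=\bigl(\mathcal B\cup(\mathcal B+z)\cup(\mathcal B-z)\cup\mathcal W\bigr)\setminus\{0,z,-z\} \tag{3}$$
*is a (strongly) 1-norm reducing Markov basis.*

**Proof.** The set $\mathcal B'$ is finite and closed under sign change. By Proposition 1 it suffices to show that it (strongly) reduces each pair $x\ne y$ in a fiber.

If $x-y=\pm z$, then $\{x,y\}=\{z^++c,\,z^-+c\}$ with $c=\min(x,y)\ge0$. Adding $c$ to both states preserves (1), so $\mathcal W\subset\mathcal B'$ (strongly) reduces $\{x,y\}$.

Now let $x-y\ne\pm z$, and suppose that an element of $\mathcal B$ leads $x$ toward $y$. If this element is not $\pm z$, it lies in $\mathcal B'$. If it is $\pm z$, it does not take $x$ to $y$, and Lemma 1 gives an element of $\mathcal B'$ leading $x$ toward $y$. The same holds with $x$ and $y$ interchanged. Since $\mathcal B$ (strongly) reduces $\{x,y\}$, so does $\mathcal B'$. Q.E.D.

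We can now prove Propositions 6 and 7 of TA.

**Theorem 1** *Every (strongly) 1-norm reducing Markov basis contains the set $\mathcal D$ of (strongly) 1-norm irreducible moves. There is exactly one minimal (strongly) 1-norm reducing Markov basis if and only if $\mathcal D$ is a (strongly) 1-norm reducing Markov basis.*

**Proof.** In this proof "basis" means (strongly) 1-norm reducing Markov basis. A basis omitting a non-zero move $z$ still (strongly) reduces $\{z^+,z^-\}$, so $z\notin\mathcal D$. This is the first assertion. In particular, if $\mathcal D$ is a basis, it is the only minimal one.

Conversely, let $\mathcal B$ be the only minimal basis. If there were $z\in\mathcal B\setminus\mathcal D$, then the basis (3) would contain a minimal basis omitting $z$, and hence different from $\mathcal B$. Therefore $\mathcal B=\mathcal D$. Q.E.D.

**Remark 1** The construction gives explicit bounds. Let $\deg w=|w|/2$, and suppose that $\mathcal B$ has $L$ moves up to sign, all of degree at most $n$. Then $\mathcal B'$ has at most $(L-1)+(2L-1)+2=3L$ moves up to sign, all of degree at most $2n$. For the moves of $\mathcal W$, note that $z^++w\ge0$ or $z^-+w\ge0$ implies $\deg w\le\deg z$.

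### 3.3 Existence and the test on primitive moves

TA express uniqueness by saying that all minimal bases coincide. This agrees with "exactly one" because reducing bases always exist. For completeness we prove this here, together with the test on primitive moves (Propositions 2, 3 and 4 of TA). The argument is theirs, shortened by using a single primitive summand and the triangle inequality.

Write $g\sqsubseteq v$ if $g^+\le v^+$ and $g^-\le v^-$. In this case $|v|=|v-g|+|g|$. The *primitive* moves are the $\sqsubseteq$-minimal non-zero moves, and they form the *Graver basis* (Graver (1975)).

The Graver basis is finite by the lemma of Dickson (1913). Indeed, every infinite sequence in $\mathbb N$ has an infinite non-decreasing subsequence. Applying this to each coordinate of $(g^+,g^-)$ in turn, we find two comparable members in any infinite set of moves.

**Proposition 3** *A set of moves is (strongly) 1-norm reducing if and only if it (strongly) reduces $\{g^+,g^-\}$ for every primitive move $g$. In particular, the Graver basis is a strongly 1-norm reducing Markov basis.*

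**Proof.** Necessity is clear. Let $x\ne y$ lie in one fiber, and choose a non-zero move $g\sqsubseteq x-y$ of least 1-norm. Then $g$ is primitive and $g^+\le x$. If $w$ leads $g^+$ toward $g^-$, then $x+w\ge g^++w\ge0$ and
$$|x+w-y|\le|x-y-g|+|g+w|<|x-y-g|+|g|=|x-y|.$$
So $w$ leads $x$ toward $y$. Since $-g\sqsubseteq y-x$, a move leading $g^-$ toward $g^+$ likewise leads $y$ toward $x$. This proves sufficiency.

The last assertion follows from Proposition 1, because $\{g,-g\}$ strongly reduces $\{g^+,g^-\}$. Q.E.D.

## 4 An example and some discussion

### 4.1 An example

We show that the sums in (3) cannot be left out. Consider Poisson regression with covariate values $0,1,1,2$, so that
$$A=\begin{bmatrix}1&1&1&1\\0&1&1&2\end{bmatrix}.$$
Writing vectors as rows, put $f=(0,1,-1,0)$ and $z=(-1,1,1,-1)$. The moves are the vectors
$$kz+lf=(-k,\ k+l,\ k-l,\ -k),\qquad k,l\in\mathbb Z.$$

The set $\mathcal B=\{\pm f,\pm z\}$ is 1-norm reducing. To see this, let $y-x=kz+lf\ne0$, interchanging $x$ and $y$ if necessary so that $k\ge0$. If $k=0$, one of $\pm f$ leads $x$ toward $y$. If $k\ge1$, then $x+z\ge0$. Adding $z$ lowers the discrepancy by one in cells 1 and 4 and in at least one of cells 2 and 3, and raises it by at most one in the remaining cell.

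The move $z$ is 1-norm reducible with witness $\{\pm(z+f)\}$, because $z+f$ takes $z^-=(1,0,0,1)$ to $(0,2,0,0)$, at distance 2 from $z^+$. However, replacing $\pm z$ by this witness alone gives $\{\pm f,\pm(z+f)\}$, which does not reduce the pair
$$x=(1,0,0,1),\qquad y=(0,0,2,0).$$
The only available steps are $x\to(0,2,0,0)$ and $y\to(0,1,1,0)$, and each leaves the distance equal to 4. Formula (3) gives
$$\mathcal B'=\{\pm f,\ \pm(z+f),\ \pm(z-f),\ \pm2z\},$$
and the sum $z-f$ takes $x$ to $y$.

### 4.2 Some discussion

Our proof shares with TA the easy direction of Theorem 1 and the plan of finding a basis which omits a reducible move. The difference lies in finding that basis. For their Proposition 6, TA use:

- the finiteness of the Graver basis and conformal decomposition into primitive moves;
- the reducing property of the Graver basis and the test on primitive moves (their Propositions 2 and 3);
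- the replacement of a reducing move by a primitive one (their Lemma 1).

Their strong version also needs their Proposition 4 and Lemma 2. Here Lemma 1 and the exchange (3) take the place of all of these in both versions. Dickson's lemma enters only in the separate statement that reducing bases exist. The exchange can also be carried out without computing the Graver basis, and it at most triples the number of moves.

The assumption on the row space of $A$ enters the proof of Theorem 1 once, in the equality $|v^++w|=|v^+|$ in (2). In the strong version it can be avoided by choosing $w\in\mathcal B$ to lead $x+z$ toward $y$. For ordinary reduction our argument uses the assumption, so it covers the full setting of TA but not the inhomogeneous setting of Clarke and Kosta (2024).

## References

[1] Aoki, S. and Takemura, A. (2003). Minimal basis for a connected Markov chain over $3\times3\times K$ contingency tables with fixed two-dimensional marginals. *Australian and New Zealand Journal of Statistics*, **45**, 229–249.

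[2] Aoki, S., Takemura, A. and Yoshida, R. (2008). Indispensable monomials of toric ideals and Markov bases. *Journal of Symbolic Computation*, **43**, 490–507. Numbering as in arXiv:math/0511290.

[3] Clarke, O. and Kosta, D. (2024). Distance reducing Markov bases. arXiv:2406.17730.

[4] Clarke, O., Kosta, D. and Milner, A. (2026). Distance reduction in bouquet decompositions and toric ideals of graphs. arXiv:2605.13662.

[5] Diaconis, P. and Sturmfels, B. (1998). Algebraic algorithms for sampling from conditional distributions. *The Annals of Statistics*, **26**, 363–397.

[6] Dickson, L. E. (1913). Finiteness of the odd perfect and primitive abundant numbers with $n$ distinct prime factors. *American Journal of Mathematics*, **35**, 413–422.

[7] Graver, J. E. (1975). On the foundations of linear and integer linear programming I. *Mathematical Programming*, **9**, 207–226.

[8] Takemura, A. and Aoki, S. (2005). Distance-reducing Markov bases for sampling from a discrete sample space. *Bernoulli*, **11**, 793–813. Numbering as in Technical Report METR 2004–15, The University of Tokyo.
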